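# THE SECOND-ORDER ABADIE CONSTRAINT QUALIFICATION AND A SHARP LIMIT ON ERROR BOUNDS OBTAINED BY REFORMULATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a finite system of $C^2$ semialgebraic inequalities that has a convex feasible set and satisfies the second-order Abadie constraint qualification of He and Sun everywhere, but that cannot be rewritten, near one point, as a nonlinear semidefinite constraint with a local error bound. The new constraint may have any size and any data with a Lipschitz derivative. It may use auxiliary variables that can be chosen Hölder continuously with exponent above $1/2$. More precisely, the product of this exponent and that of the error bound is at most $1/2$, a value attainable for every closed convex set. In the other direction, if the qualification holds everywhere and the convex constraint set is semialgebraic, then an error bound holds on a dense open subset of the boundary of the feasible set.

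**Key words:** *constraint qualifications, error bounds, tangent sets, semidefinite representations*

**Mathematics Subject Classification:** *90C22, 90C30, 90C46*

## 1 Introduction

We study how far a local error bound can be recovered from the second-order Abadie constraint qualification (CQ). He and Sun [10] obtained second-order necessary optimality conditions under this CQ and proved that a local error bound implies it. Later theories, such as those in [8, 14], assume the error bound itself or a directional form of it. A CQ, however, depends on the description of the feasible set. One may therefore suspect that, at least for convex feasible sets, the two assumptions differ only when the constraints have been written badly.

We show that this is false. There is a nonlinear program with $C^2$ semialgebraic data and a convex feasible set that satisfies the second-order Abadie CQ everywhere and the linear independence CQ at all feasible points but one. At that point, no semidefinite reformulation with $C^{1,1}$ data and Lipschitz auxiliary variables has an error bound of exponent greater than $1/2$. Since the exponent $1/2$ is available for every closed convex set, the CQ guarantees no improvement at all. For reformulations without auxiliary variables, three polynomial inequalities in $\mathbb R^3$ suffice.

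We first treat abstract closed sets and show that a reformulation yields accurate local models of bounded size. We then turn to explicit inequalities and hide an arbitrary compact convex semialgebraic set in the feasible region, at a scale invisible to second-order tangent sets. Scheiderer's theorem on spectrahedral shadows [15] gives the lower bound. The last results establish a generic converse to the implication of He and Sun for semialgebraic constraint sets and show its limits.

## 2 A Limit on Error Bounds Obtained by Reformulation

Let $G:\mathbb R^n\to\mathbb R^m$ be of class $C^2$, let $C\subset\mathbb R^m$ be closed and convex, and put $K=G^{-1}(C)$. The notation follows [4, 10]. Thus $T_K$ is the contingent cone, $N_C$ the normal cone, $S^-$ the negative dual cone, $\sigma_S$ the support function, and

$$T_K^2(x_0,h)=\{w:\operatorname{dist}(x_0+t_kh+\tfrac12t_k^2w,K)=o(t_k^2)\text{ for some }t_k\downarrow0\}.$$

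The *second-order Abadie CQ* holds at $x_0\in K$ in the direction $h$ if

$$T_K^2(x_0,h)=\{w:DG(x_0)w+D^2G(x_0)(h,h)\in T_C^2(G(x_0),DG(x_0)h)\}\ne\emptyset.\tag{2.1}$$

The inclusion $\subset$ is always valid [10, Proposition 2.3]. We say that the CQ holds *everywhere* if (2.1) holds for all $x_0\in K$ and all $h$ with $DG(x_0)h\in T_C(G(x_0))$. The case $h=0$ is the first-order Abadie CQ. For nonlinear programs, second-order conditions of this kind go back to Kawasaki [12].

A *local error bound* holds at $x_0$ if, for some $\gamma>0$,

$$\operatorname{dist}(x,K)\le\gamma\operatorname{dist}(G(x),C)\quad\text{for all }x\text{ near }x_0.\tag{2.2}$$

For polyhedral $C$, this implies the second-order Abadie CQ [10, Proposition 2.6]. For finitely many differentiable convex inequalities, Li [13] proved that the first-order Abadie CQ at all nearby feasible points implies (2.2). Convexity of the functions matters here. The system

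$$-x_2\le0,\qquad x_1^2(x_1^4-x_2)\le0$$

satisfies the second-order Abadie CQ everywhere, by Proposition 2.4 below, and violates (2.2) at the origin. However, writing it as $x_1^4-x_2\le0$ restores the error bound. The following definition allows repairs of this kind and much more general ones.

**Definition.** Let $K\subset\mathbb R^n$ be closed, let $x_0\in K$, and let $Q$ be a closed subset of a finite-dimensional normed space. A *reformulation* of $K$ at $x_0$ over $Q$ consists of a map $u$ and a map $H$. The map $u$ sends a neighborhood of $x_0$ in $K$ into $\mathbb R^l$ and is Hölder continuous with exponent $\alpha\in(0,1]$. The map $H$ has a Lipschitz derivative near $(x_0,u(x_0))$. They are required to satisfy, for some $\gamma,\theta>0$,

$$H(x,u(x))\in Q\quad\text{for }x\in K\text{ near }x_0,$$

$$\operatorname{dist}(x,K)\le\gamma\operatorname{dist}(H(x,v),Q)^\theta\quad\text{for }(x,v)\text{ near }(x_0,u(x_0)).\tag{2.3}$$

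The *order* of the reformulation is $\rho=\alpha\theta$. If there are no auxiliary variables, that is, if $l=0$, we take $\alpha=1$.

A reformulation is *semidefinite* if $Q$ is the cone of positive semidefinite matrices of some size. By using diagonal blocks, this covers any finite combination of equalities, inequalities, second-order cone constraints and matrix inequalities. We give symmetric matrices the spectral norm, so that $\operatorname{dist}(X,Q)\le r$ means $X+rI\succeq0$.

A description satisfying (2.2) has order $1$. Order $1/2$ requires no CQ.

**Proposition 2.1.** *At each of its points, a closed convex set $K$ has a reformulation over $Q=\{0\}$ with $(\alpha,\theta)=(1,1/2)$ and one with $(\alpha,\theta)=(1/2,1)$.*

*Proof.* For the first, take $H(x)=\operatorname{dist}(x,K)^2$, whose gradient is Lipschitz.

For the second, Assouad's theorem [1] provides $u:\mathbb R^n\to\mathbb R^l$ and $c>0$ with

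$$c^{-1}\|x-x'\|^{1/2}\le\|u(x)-u(x')\|\le c\|x-x'\|^{1/2}.$$

Let $F$ be the image under $u$ of a compact neighborhood of $x_0$ in $K$. On $F$ we have $\|u^{-1}(v)-u^{-1}(v')\|\le c^2\|v-v'\|^2$. Whitney's construction [16, Chapter VI, Theorem 4], applied with prescribed derivative zero, therefore extends $u^{-1}$ to a map $\pi$ with a Lipschitz derivative. Near $F$, the values of this extension are convex combinations of values of $u^{-1}$ on $F$, so they lie in $K$. Take $H(x,v)=x-\pi(v)$. □

When $\rho>1/2$, linearizing $H$ reproduces $K$ on a ball of radius $\varepsilon$ with error $o(\varepsilon)$, uniformly in the center of the ball. For $a\in K$ near $x_0$, let $H_a$ denote the affine Taylor approximation of $H$ at $(a,u(a))$.

**Proposition 2.2.** *Given a reformulation of order $\rho$, there are constants $L,c,c'>0$ such that, for all $a\in K$ near $x_0$ and all small $\varepsilon>0$, the system*

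$$\|x-a\|\le\varepsilon,\qquad\|v-u(a)\|\le L\varepsilon^\alpha,\qquad\operatorname{dist}(H_a(x,v),Q)\le c\varepsilon^{2\alpha}\tag{2.4}$$

*has the following properties.*

(i) *If $x\in K$ and $\|x-a\|<\varepsilon$, then $(x,u(x))$ satisfies* (2.4) *strictly.*

(ii) *Every solution $(x,v)$ of* (2.4) *satisfies $\operatorname{dist}(x,K)\le c'\varepsilon^{2\rho}$.*

*Proof.* Take $L$ larger than the Hölder constant of $u$, and let $\varepsilon\le1$. The first two inequalities place $(x,v)$ within $(1+L)\varepsilon^\alpha$ of $(a,u(a))$. Since $DH$ is Lipschitz, they imply $\|H(x,v)-H_a(x,v)\|<c\varepsilon^{2\alpha}$ for a suitable $c$. This proves (i). It also shows that $\operatorname{dist}(H(x,v),Q)\le2c\varepsilon^{2\alpha}$ for every solution, so (ii) follows from (2.3). □

In the semidefinite case, (2.4) is a linear matrix inequality whose size does not depend on $a$ or $\varepsilon$. Recall that a *spectrahedral shadow* is a set of the form $\{w:A(w,v)\succeq0\text{ for some }v\}$ with $A$ affine.

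The next statement is a version, for convex sets, of the lower semicontinuity of positive semidefinite rank [7]. Its proof combines the factorization argument of Gouveia, Parrilo and Thomas [9] with the rescaling idea of Briët, Dadush and Pokutta [5].

**Proposition 2.3.** *Let $S\subset\mathbb R^d$ be nonempty, compact and convex, and fix $N$. Suppose that for each $\eta>0$ there is an affine map $A(w,v)$ into the symmetric $N\times N$ matrices such that*

(i) *for each $w\in S$ there is $v$ with $A(w,v)\succ0$;*

(ii) *the set $\{(w,v):A(w,v)\succeq0\}$ is bounded, and $\operatorname{dist}(w,S)\le\eta$ on it.*

*Then $S$ is a spectrahedral shadow.*

*Proof.* Fix $\eta\le1$. For each $w\in S$, choose $X(w)=A(w,v(w))\succ0$. For each unit vector $e$, put

$$\beta(e)=\max\{\langle e,w\rangle:A(w,v)\succeq0\}\in[\sigma_S(e),\sigma_S(e)+\eta].$$

Slater's condition holds, so semidefinite duality gives $Y(e)\succeq0$ with

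$$\beta(e)-\langle e,w\rangle=\langle X(w),Y(e)\rangle\quad\text{for all }w\in S.\tag{2.5}$$

Let $\bar X\succ0$ maximize the determinant over the closed convex hull of the bounded family $\{X(w)\}$. Replace $X(w)$ by $\bar X^{-1/2}X(w)\bar X^{-1/2}$ and $Y(e)$ by $\bar X^{1/2}Y(e)\bar X^{1/2}$. This preserves (2.5), so we may assume $\bar X=I$.

The optimality of $I$ gives $\operatorname{tr}X(w)\le N$. Since $I$ belongs to the closed convex hull, (2.5) gives $\operatorname{tr}Y(e)\le\operatorname{diam}S+1$. These bounds do not depend on $\eta$. By Tychonoff's theorem, the pairs of maps $(X,Y)$ have a pointwise cluster point as $\eta\downarrow0$, for which (2.5) holds with $\beta=\sigma_S$. Using this limiting $Y$, we obtain

$$S=\{w:\text{there is }X\succeq0\text{ with }\langle X,Y(e)\rangle+\langle e,w\rangle=\sigma_S(e)\text{ for all unit }e\}.$$

The equations define an affine subspace in the variables $(w,X)$. Hence $S$ is a spectrahedral shadow. □

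We now pass to explicit systems $g_i(x)\le0$, $i=1,\dots,m$, for which $C=\mathbb R^m_-$. The following test will verify the CQ.

**Proposition 2.4.** *Let $K$ be the feasible set of finitely many $C^2$ inequalities, and let $x_0\in K$. Suppose that a subsystem, with feasible set $K_1$, satisfies Robinson's CQ at $x_0$, and that*

$$\operatorname{dist}(x,K)=o(\|x-x_0\|^2)\quad\text{as }x\to x_0,\ x\in K_1.$$

*Then the full system satisfies* (2.1) *for every $h$ with $DG(x_0)h\in T_C(G(x_0))$.*

*Proof.* The distance estimate gives $T_K^2(x_0,h)=T_{K_1}^2(x_0,h)$. By Robinson's CQ, the latter set is nonempty and equals the linearized set in (2.1) for the subsystem. That set contains the linearized set for the full system, which in turn contains $T_K^2(x_0,h)$. □

We also need to smooth a convex function while keeping it semialgebraic. We use the following standard facts [3, 6].

- Sets and maps defined by first-order formulas from semialgebraic data are semialgebraic, and semialgebraic selections exist.
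- The domain of a semialgebraic map has a finite stratification into semialgebraic $C^3$ manifolds on which the map is $C^3$.
- Every closed semialgebraic set is the zero set of a $C^2$ semialgebraic function.
- If $f_1,f_2$ are continuous semialgebraic functions on a compact set and $f_1^{-1}(0)\subset f_2^{-1}(0)$, then $|f_2|^k\le c|f_1|$ for some $k,c$ (the Łojasiewicz inequality).
- A continuous semialgebraic function on $\mathbb R^n\setminus\{0\}$ is $O(\|x\|^{-k})$ near $0$ for some $k$.
- The members of a semialgebraic family have a uniformly bounded number of connected components.

The proof below applies a smoothed maximum, a familiar device in convex approximation [2], to the singular strata in order of decreasing dimension.

**Proposition 2.5.** *Let $\Phi:\mathbb R^n\to\mathbb R$ be semialgebraic, strongly convex, and $C^2$ outside a bounded set. Then there is a convex semialgebraic function $\widetilde\Phi$, of class $C^2$ on $\mathbb R^n\setminus\{0\}$, such that*

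$$\Phi(x)\le\widetilde\Phi(x)\le\Phi(x)+\|x\|^4.$$

*Proof.* Let $\Phi-\mu\|\cdot\|^2$ be convex, with $\mu>0$. Choose a compact semialgebraic set $\Sigma\ni0$ of dimension less than $n$ off which $\Phi$ is $C^2$, and a semialgebraic selection $p(a)\in\partial\Phi(a)$.

Suppose $\Sigma\ne\{0\}$. Stratification gives a semialgebraic $C^3$ manifold $M\subset\Sigma\setminus\{0\}$, open in $\Sigma$, on which $\Phi$ and $p$ are $C^3$, and such that $\Sigma'=\Sigma\setminus M$ either has smaller dimension than $\Sigma$ or equals $\{0\}$. We construct a strongly convex semialgebraic function $\Phi_1$ that is $C^2$ off $\Sigma'$ and satisfies $0\le\Phi_1-\Phi\le\|x\|^4/n$. At most $n$ such steps prove the proposition.

Define

$$q(x,a)=\Phi(a)+\langle p(a),x-a\rangle+\tfrac\mu2\|x-a\|^2,\qquad g(x)=\sup_{a\in M}q(x,a).$$

Strong convexity gives

$$q(x,a)\le\Phi(x)-\tfrac\mu2\|x-a\|^2.\tag{2.6}$$

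Thus $g$ is finite and semialgebraic, and $g-\frac\mu2\|\cdot\|^2$ is convex. The difference $e=\Phi-g$ vanishes on $M$ and satisfies $e(x)\ge\frac\mu2\operatorname{dist}(x,M)^2$.

For $a_0\in M$, inequality (2.6) shows that $q(a_0,\cdot)$ has a nondegenerate maximum on $M$ at $a_0$. It also shows that, for $x$ near $a_0$, only points $a$ near $a_0$ affect the supremum. By the implicit function theorem, $g$ is $C^2$ near $a_0$. Hence the open semialgebraic set $O$ of points near which $g$ is $C^2$ contains $M$. The zeros of $e$ outside $O$ lie in $\overline M\setminus M\subset\Sigma'$.

Choose a $C^2$ semialgebraic function $\omega:\mathbb R^n\to[0,1]$ with zero set $\Sigma'$ that equals $1$ outside a ball. Apply the Łojasiewicz inequality on a large ball, outside which $e$ and $\|x\|^4$ are bounded away from zero. For $k$ large and then $\kappa>0$ small, the function $\delta=\kappa\omega^k$ satisfies

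$$\delta\le e/2\ \text{ off }O,\qquad\delta\le\|x\|^4/n,\qquad D^2\delta\succeq-\tfrac\mu2I.$$

Let $\chi$ be a convex $C^2$ piecewise polynomial that is constant for $t\le1/2$ and equals $t$ for $t\ge1$. Put

$$\Phi_1=g+\delta\,\chi(e/\delta)\ \text{ off }\Sigma',\qquad\Phi_1=\Phi\ \text{ on }\Sigma'.$$

Since $0\le\chi(t)-t\le1$ for $t\ge0$, we have $0\le\Phi_1-\Phi\le\delta$. Writing $\chi$ as the supremum of its tangent lines gives, on all of $\mathbb R^n$,

$$\Phi_1=\sup_{0\le t\le1}\big\{\chi'(t)\Phi+(1-\chi'(t))g+(\chi(t)-t\chi'(t))\delta\big\}.$$

All three coefficients lie in $[0,1]$, and the first two sum to one. Therefore $\Phi_1-\frac\mu4\|\cdot\|^2$ is convex.

It remains to check smoothness at $x\notin\Sigma'$. If $x\in M$, then $\Phi_1=g+\chi(0)\delta$ near $x$. If $x\in O\setminus M$, then $g$, $e$ and $\delta>0$ are all $C^2$ near $x$. If $x\notin O$, then $x\notin\Sigma$ and $\Phi_1=\Phi$ near $x$. In each case $\Phi_1$ is $C^2$ near $x$. □

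We can now prove the main result.

**Theorem 2.6.** *Let $S\subset\mathbb R^d$ be a nonempty compact convex semialgebraic set. There is a finite system of $C^2$ semialgebraic inequalities on $\mathbb R^{d+2}$, with convex feasible set $K\ni0$, such that*

(a) *the linear independence CQ holds at every point of $K\setminus\{0\}$;*

(b) *the second-order Abadie CQ holds everywhere;*

(c) *if $K$ has a semidefinite reformulation of order greater than $1/2$ at $0$, then $S$ is a spectrahedral shadow.*

*Proof.* After a translation and a dilation, we may assume $0\in S\subset\{\|w\|_1\le1\}$. Write $x=(\xi,z)$, where $\xi=(s,y)\in\mathbb R\times\mathbb R^d$, and let $\operatorname{dist}_1$ denote distance in the $\ell_1$ norm.

The function $(r,y)\mapsto\operatorname{dist}_1(y,rS)+r$ is convex for $r\ge0$. It is nondecreasing in $r$, because its first term is $1$-Lipschitz in $r$. Consequently

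$$\Phi_0(\xi)=\operatorname{dist}_1(y,|s|^3S)+|s|^3$$

is convex and satisfies $\|y\|_1\le\Phi_0(\xi)\le\|y\|_1+|s|^3$. Apply Proposition 2.5 to

$$\Phi(\xi)=\|\xi\|^2+\max\{\Phi_0(\xi),\|\xi\|^4-1\},$$

and put $\Psi(\xi)=\widetilde\Phi(\xi)+\|\xi\|^4$. Then $\Psi$ is convex, semialgebraic, and $C^2$ off the origin. Moreover, $\Psi(\xi)>\|\xi\|^2+\|y\|_1$ for $\xi\ne0$, and

$$0\le\Psi(\xi)-\|\xi\|^2-\Phi_0(\xi)\le2\|\xi\|^4\quad\text{for }\|\xi\|\le1.\tag{2.7}$$

Let $K=\{x:z\ge\Psi(\xi)\}$.

Choose a $C^2$ semialgebraic function $\phi$ such that $\phi(t)$ has the sign of $t$, equals $t$ near $0$, and is locally constant for $|t|>1/2$. The function

$$\hat g(x)=\phi\big((\Psi(\xi)-z)/\|x\|\big)$$

is $C^2$ for $x\ne0$, since it is locally constant at the points with $\xi=0$ and $z\ne0$. Its first and second derivatives grow at most like a power of $1/\|x\|$ near $0$. Thus, for large $k$, the function $g_0(x)=\|x\|^{2k}\hat g(x)$, with $g_0(0)=0$, is $C^2$ everywhere. The required system is

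$$g_0(x)\le0,\qquad\langle\sigma,y\rangle+\|\xi\|^2-z\le0\quad\text{for }\sigma\in\{-1,1\}^d.\tag{2.8}$$

Its feasible set is $K$.

At a point of $K\setminus\{0\}$, only $g_0$ can be active, and when it is, $\partial g_0/\partial z=-\|x\|^{2k-1}\ne0$. This proves (a), and also (b) away from the origin. At the origin, the quadratic inequalities in (2.8) satisfy Robinson's CQ. By (2.7), any solution of them with $\|\xi\|\le1$ enters $K$ when $z$ is increased by $3\|\xi\|^3$. Proposition 2.4 completes the proof of (b).

To prove (c), consider for small $t>0$ the affine maps

$$P_t(w)=(t,\ t^3w,\ t^2+t^3+3t^4),\qquad w\in\mathbb R^d.$$

For $\|w\|\le2$ and small $t$, estimate (2.7) gives

$$0\le\Psi(t,t^3w)-t^2-t^3-t^3\operatorname{dist}_1(w,S)\le3t^4.\tag{2.9}$$

In particular, $P_t(S)\subset K$.

Suppose that $K$ has a semidefinite reformulation of order $\rho>1/2$ at $0$. In (2.4), take $a=P_t(0)$ and $\varepsilon=2t^3$, and substitute $x=P_t(w)$. Each norm inequality can be written as a linear matrix inequality. The system thus becomes $A_t(w,v)\succeq0$, where $A_t$ is affine and its size is independent of $t$. Its solution set is bounded. By Proposition 2.2(i), every $w\in S$ has a $v$ with $A_t(w,v)\succ0$.

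By Proposition 2.2(ii), every solution satisfies $\|w\|\le2$ and $\operatorname{dist}(P_t(w),K)=O(t^{6\rho})$. Since $\Psi$ is Lipschitz near $0$, (2.9) yields

$$\operatorname{dist}_1(w,S)=O(t+t^{6\rho-3})$$

uniformly over the solutions. The right side tends to zero as $t\downarrow0$. Proposition 2.3 shows that $S$ is a spectrahedral shadow. □

Scheiderer [15] proved that there are compact convex semialgebraic sets that are not spectrahedral shadows. A compact base of the cone of nonnegative ternary sextics is one example. Combining this with Theorem 2.6 and Proposition 2.1 gives the sharp bound.

**Corollary 2.7.** *There is a finite system of $C^2$ semialgebraic inequalities that satisfies the second-order Abadie CQ everywhere, whose feasible set $K$ is convex, and for which the largest order of a semidefinite reformulation of $K$ at $0$ is exactly $1/2$.*

**Remark.** The optimality condition [10, Theorem 2.5] applies to (2.8) at every local minimizer of every $C^2$ objective. For the objective $z$, the minimizer is the origin and $h=(1,0,0)$ is a critical direction. The proof of (c) uses (2.3) only for $x$ in an arbitrarily narrow cone around $h$. Hence, for the system in Corollary 2.7, no $C^2$ semidefinite description in the original variables satisfies even the directional error bound assumed in [8] in this direction.

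The function $g_0$ is not a polynomial, and we do not know whether Corollary 2.7 holds with polynomial data. It does when auxiliary variables are excluded, as the next example shows. The argument is a limiting form of the real-zero obstruction of Helton and Vinnikov [11].

**Example.** In $\mathbb R^3$, consider

$$x_2-x_3\le0,\qquad-x_2-x_3\le0,\qquad x_1^{12}+x_2^4-x_3^4\le0.\tag{2.10}$$

The feasible set $K=\{x:x_3\ge\|(|x_1|^3,x_2)\|_4\}$ is convex. At a nonzero feasible point, every constraint has negative derivative in the direction $(0,0,1)$, so Robinson's CQ holds. A solution of the two linear inequalities enters $K$ when $x_3$ is increased by $|x_1|^3$. By Proposition 2.4, the second-order Abadie CQ holds everywhere.

We claim that $K$ has no semidefinite reformulation at $0$ with $l=0$ and $\theta>1/2$. Suppose there is one, with matrices of size $N$. Put

$$P_t(w)=(t,t^3w_1,t^3w_2),\qquad S=\{w:w_2\ge(1+w_1^4)^{1/4}\},\qquad b=(0,2).$$

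Then $P_t^{-1}(K)=S$. With $a=P_t(b)$ and $\varepsilon=2t^3$, define $A_t(w)=H_a(P_t(w))+c\varepsilon^2I$. For $\|w-b\|<2$, Proposition 2.2 gives

$$w\in S\ \Rightarrow\ A_t(w)\succ0,\qquad A_t(w)\succeq0\ \Rightarrow\ w_2\ge(1+w_1^4)^{1/4}-o(1),\tag{2.11}$$

uniformly as $t\downarrow0$.

Let $p_t(w)=\det A_t(w)/\det A_t(b)$. For each unit vector $e$,

$$p_t(b+\tau e)=\prod_{j=1}^N(1+\tau\lambda_j)$$

with real numbers $\lambda_j$ depending on $t$ and $e$. Since $S$ contains the disc of radius $1/2$ about $b$, we have $|\lambda_j|\le2$. The polynomials $p_t$ therefore have bounded coefficients, and a sequence of them converges as $t\downarrow0$ to a polynomial $p$. The product formula passes to the limit. Hence $p(b)=1$ and $p(0,\cdot)$ has only real zeros.

Now fix $|w_1|<1/2$. By (2.11), $p_t(w_1,\cdot)$ has a zero tending to $(1+w_1^4)^{1/4}$. Thus $p$ vanishes on an arc of the irreducible curve $w_2^4-w_1^4-1=0$, and so it is divisible by $w_2^4-w_1^4-1$. This gives $p(0,\sqrt{-1})=0$, a contradiction.

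**Remark.** Three variables are necessary for a convex semialgebraic example. A closed convex planar set without interior is polyhedral. If it has interior and is semialgebraic, then near a boundary point it is the epigraph of a convex semialgebraic function $\varphi$. The one-sided limits of $\varphi''$ exist, and the nonemptiness in (2.1) forces them to be finite. Extending each half of $\varphi$ by its tangent line writes $\varphi$ as the maximum of two $C^{1,1}$ functions. This is a reformulation of order $1$.

In these examples the error bound fails at a single point. We next show that, for semialgebraic $C$, the set where it fails must be topologically small. The map $G$ need not be semialgebraic.

**Theorem 2.8.** *Let $C$ be closed, convex and semialgebraic, and let $G$ be of class $C^1$. Suppose that the first-order Abadie CQ holds at every point of $K$. Then* (2.2) *holds at every point of a relatively open dense subset of the boundary of $K$.*

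*Proof.* Let $B$ denote the closed unit ball. For $y\in C$ and an $m\times n$ matrix $A$, define

$$\kappa(y,A)=\inf\{k>0:\ \overline{A^*N_C(y)}\cap B\subset A^*(N_C(y)\cap kB)\}\in[0,\infty].$$

This function is semialgebraic. It is finite whenever $\overline{A^*N_C(y)}$ is a ray or a subspace, since $A^*N_C(y)$ is then closed and finitely generated. For $(y,A)=(G(x),DG(x))$ with $x\in K$, the Abadie CQ gives

$$\overline{A^*N_C(y)}=T_K(x)^-.\tag{2.12}$$

Partition $C$ into finitely many semialgebraic $C^1$ manifolds $Y$. Then partition each $Y\times\mathbb R^{m\times n}$ into finitely many manifolds on which $\kappa$ is either finite and continuous or identically infinite.

Let $U$ be a nonempty relatively open subset of the boundary of $K$. The preimages of these manifolds under $(G,DG)$ are finitely many locally closed sets covering $U$, so one of them has interior in $U$. After shrinking $U$, we may assume that $(G,DG)$ maps it into one manifold. In particular, $G(U)\subset Y$ for one $Y$.

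We show that $\kappa(G(x),DG(x))<\infty$ at some $x\in U$. Suppose first that $U$ meets the closure of $\operatorname{int}K$. Choose an interior point of $K$ close enough to such a point that a nearest boundary point $x$ belongs to $U$. Then $K$ contains a ball with $x$ on its boundary, so $T_K(x)^-$ is a ray or $\{0\}$.

Otherwise, $K$ coincides with $U$ near any $x\in U$. For $h\in T_K(x)$, the vector $DG(x)h$ is then tangent to the manifold $Y\subset C$. Hence $-DG(x)h\in T_C(G(x))$, and the Abadie CQ gives $-h\in T_K(x)$. Thus $T_K(x)^-$ is a subspace. In both cases (2.12) gives finiteness.

It follows that $\kappa(G,DG)$ is finite and continuous on $U$. The remaining step is the usual passage from bounded multipliers to an error bound. Fix $x_0\in U$ and $k>\kappa(G(x_0),DG(x_0))$. If $x\notin K$ is close to $x_0$, a nearest point $x'\in K$ belongs to $U$ and is close to $x_0$. Since $x-x'\in T_K(x')^-$, we can write

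$$\frac{x-x'}{\|x-x'\|}=DG(x')^*\lambda,\qquad\lambda\in N_C(G(x')),\quad\|\lambda\|\le k.$$

By the continuity of $DG$,

$$k\operatorname{dist}(G(x),C)\ge\langle\lambda,G(x)-G(x')\rangle\ge\tfrac12\|x-x'\|.$$

Thus (2.2) holds at every point of $U$. Since the original $U$ was arbitrary, the proof is complete. □

Neither the second-order CQ nor reformulation reduces the exceptional set in Theorem 2.8 to a null set. With $C^\infty$ data it can be prescribed along a parabola, and every semialgebraic $Q$ can be excluded at once.

**Proposition 2.9.** *Let $Z\subset\mathbb R$ be nonempty, compact and nowhere dense. There are two $C^\infty$ inequalities on $\mathbb R^2$, with convex feasible set $K$, that satisfy the second-order Abadie CQ everywhere and have the following property. At no point $(t,t^2)$ with $t\in Z$ does $K$ have a reformulation of order greater than $1/2$ over a semialgebraic set. At all other feasible points,* (2.2) *holds.*

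*Proof.* Choose disjoint intervals $J_k=[t_k-r_k,t_k+r_k]$ such that $\operatorname{dist}(t_k,Z)\to0$, every point of $Z$ is a cluster point of $(t_k)$, and $0<r_k\le\min\{1,\operatorname{dist}(J_k,Z)^2\}$.

Let $a_k$ be a smooth even convex function with

$$a_k(\tau)=|\tau|\ \text{ for }|\tau|\ge1,\qquad a_k''(\tau)=1+\cos(2\pi k\tau)\ \text{ for }|\tau|\le1/2.$$

It is obtained by convolving $|\tau|$ with a suitable smooth even probability density on $[-1,1]$. Fix a smooth cutoff $\zeta:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. For $0<\varepsilon_k<r_k/2$, put

$$\beta_k(t)=c_0r_k\varepsilon_k\,\zeta\Big(\frac{t-t_k}{r_k}\Big)a_k\Big(\frac{t-t_k}{\varepsilon_k}\Big).$$

For $|t-t_k|\le r_k/2$ this function is convex. Elsewhere its second derivative is $c_0(\zeta(\tau)|\tau|)''$, where $\tau=(t-t_k)/r_k$. A sufficiently small $c_0\in(0,1]$, independent of $k$, therefore makes

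$$\Phi(t)=t^2+\sum_k\beta_k(t)$$

convex. This function is smooth off $Z$ and satisfies $0\le\Phi(t)-t^2\le\operatorname{dist}(t,Z)^4$.

Choose a smooth $\omega\ge0$ with zero set $Z$ such that $\omega\Phi$ is smooth. A sum of bump functions supported off $Z$, with sufficiently rapidly decreasing coefficients, has these properties. The system

$$t^2-z\le0,\qquad\omega(t)(\Phi(t)-z)\le0$$

defines the epigraph $K$ of $\Phi$. Robinson's CQ holds at the feasible points with $t\notin Z$. At those with $t\in Z$, Proposition 2.4 applies with the first inequality as subsystem. The feasible points with $t\in Z$ and $z>t^2$ are interior, so (2.2) holds there too.

For $|t-t_k|\le\varepsilon_k/2$, we have

$$\Phi(t)=\pi_k(t)-b_k\cos\frac{2\pi k(t-t_k)}{\varepsilon_k},\qquad b_k=\frac{c_0r_k\varepsilon_k}{(2\pi k)^2},$$

where $\pi_k$ is a quadratic polynomial. Choose $\varepsilon_k$ so small that $b_k\ge\varepsilon_k^{1+1/k}$. Consider the points of the parabola $z=\pi_k(t)$ with $t=t_k+j\varepsilon_k/(2k)$, where $|j|\le k$. They lie in $K$ for even $j$, and at distance at least $c_1b_k$ from $K$ for odd $j$. All of them lie at distance less than $R\varepsilon_k$ from $(t_k,\Phi(t_k))$. Here $c_1,R>0$ are independent of $k$, because $\Phi$ is Lipschitz on bounded sets.

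Suppose there is a reformulation of order $\rho>1/2$ at $(\bar t,\bar t^2)$, with $\bar t\in Z$, over a semialgebraic set $Q$. Pass to a subsequence with $t_k\to\bar t$, and use (2.4) with $a=(t_k,\Phi(t_k))$ and $\varepsilon=R\varepsilon_k$. Since $\varepsilon_k^{2\rho}=o(b_k)$, Proposition 2.2 shows that, for large $k$, the set

$$\{t:\ x=(t,\pi_k(t))\text{ satisfies (2.4) for some }v\}$$

has at least $k$ components. These sets belong to a single semialgebraic family, parametrized by the coefficients of $H_a$ and $\pi_k$ and by the centers and right sides in (2.4). Their numbers of components are therefore bounded, a contradiction. □

Finally, the assumption on $C$ in Theorem 2.8 cannot be omitted.

**Example.** Let $K\subset\mathbb R$ be the middle-thirds Cantor set, let $G(x)=(x,x^2)$, and let $C=\operatorname{conv}G(K)$. If an interval $(a,b)$ misses $K$, then $(x-a)(x-b)\ge0$ is an affine inequality in $G(x)$ that is valid on $C$. These inequalities show that $G^{-1}(C)=K$.

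If $h\notin T_K(x_0)$, then $h$ points into such an interval with endpoint $x_0$, and the same inequality gives $DG(x_0)h\notin T_C(G(x_0))$. This proves the first-order Abadie CQ. If $0\ne h\in T_K(x_0)$, every curve $x_0+th+\frac12t^2w$ meets $K$ for arbitrarily small $t>0$. Hence $T_K^2(x_0,h)=\mathbb R$, and the second-order Abadie CQ holds everywhere.

Nevertheless, at no point does $K$ have a reformulation of order greater than $1/2$ over a convex set $Q$. Indeed, every point of $K$ is a limit of gaps $(a,b)$ whose lengths tend to zero. With $\varepsilon=2(b-a)$, the convex system (2.4) would have solutions over $a$ and $b$, hence also over their midpoint. Proposition 2.2(ii) would then give $\varepsilon/4\le c'\varepsilon^{2\rho}$, which fails for small $\varepsilon$. In particular, this system has no local error bound at any feasible point.
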